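\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ai}{\operatorname{Ai}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}

\title{Moments of the Hermitian and free Jacobi processes: asymptotics uniform in the order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Demni and Hamdi \cite{DH} found the large size limit of the $n$-th moment of the Hermitian Jacobi process when $n$ is fixed. In the same setting (start at the identity, fixed rescaled time, fixed shape ratios), we give an asymptotic formula for the ratio of this moment to its free counterpart, with a relative error tending to zero uniformly over all $n\ge1$. Let $d$ be the size of the underlying unitary matrix. The two moments are asymptotically equivalent if and only if $n=o(d^{2/3})$ when the upper edge of the spectrum is soft, if and only if $n=o(d^2)$ when it is hard, and always when there is an atom at $1$. In the soft case we also obtain the Tracy--Widom limit and the upper large deviations of the largest eigenvalue.
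\end{abstract}

\maketitle
\tableofcontents

\section{Introduction, background and main result}
\subsection{High moments of random matrices}
Moments of fixed order determine the limiting spectral distribution of a random matrix, but they do not see individual eigenvalues. These become visible when the order grows with the size $d$. For Wigner matrices, orders comparable to $d^{2/3}$ describe the edge of the spectrum (\cite{Sos}, see also \cite{Oko}). Still higher orders are governed by the exponentially small density of eigenvalues outside the limiting support. For unitary invariant ensembles with a potential, this density is accessible through orthogonal polynomials (\cite{KSSV}). The Jacobi unitary ensemble is such a model, and its Airy and Bessel limits were obtained in \cite{Col}. At finite time, its dynamical version is a biorthogonal ensemble, to which those results do not apply.

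\subsection{The Hermitian Jacobi process and its free limit}
Let $Y$ be a Brownian motion on the unitary group $U(d)$ started at the identity, and let $C_t$ be the upper-left $m\times p$ corner of $Y_t$. The Hermitian Jacobi process is $J_t=C_tC_t^\star$. We keep the time normalization and the parameters of \cite{DH}:
\[
m=\lambda\theta d,\qquad p=\theta d,\qquad q=d-p,\qquad r=p-m,\qquad s=q-m .
\]
Here $\lambda\in(0,1]$ and $\theta\in(0,1)$ are fixed rationals, and $d\to\infty$ along the integers for which $m$ and $p$ are integers. The mean spectral distribution of $J_{t/d}$ converges to the law $\mu_t=\mu_t^{(\lambda,\theta)}$ of the free Jacobi process (\cite{Bia}, \cite{Dem}). We set
\[
M_n(t):=\mathbb{E}\,\mathrm{tr}\big[(J_{t/d})^n\big],\qquad \fm_n(t):=\int x^n\mu_t(\dd x),
\]
where the trace is not normalized.

\subsection{Moments of fixed order}
Exact formulas for $M_n(t)$, in the form of alternating sums, appear in \cite{DD} and \cite{DHS}. Theorem 1 of \cite{DH} passes to the limit in the second of them: for each fixed $n$,
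\begin{equation}\label{Old}
\lim_{d\to\infty}\frac{M_n(t)}m=\fm_n(t)=\fm_n(\infty)+\sum_{h=1}^n(-1)^{h-1}\frac{e^{-ht}}h\sum_{l=0}^{h-1}\frac{(2ht)^l}{l!}c^{(\lambda,\theta)}_{n,h,l},
\end{equation}
with coefficients given by a double recurrence. The case $(\lambda,\theta)=(1,1/2)$ had been solved in \cite{DHH}, and the Lebesgue decomposition of $\mu_t$ is described in \cite{Ham}. More recently, the generating function of $\fm_n(t)$ for $\lambda=1$ was obtained from characteristic curves in \cite{DH2}, and the averaged characteristic polynomial of $J_t$ was studied in \cite{DGH}. The large size limits in these works concern fixed orders. We know of no asymptotic formula for $M_n(t)$ at finite time which allows arbitrary growth of $n$.

\subsection{Main result}
We remove the restriction on $n$ in \eqref{Old}. Put
\[
\alpha:=\lambda\theta,\qquad a:=\tfrac12-\alpha,\qquad b:=\theta-\tfrac12,\qquad \tau_c(v):=\int_c^{1/2}\frac{\dd z}{v-z^2}\quad\big(v>\tfrac14,\ |c|<\tfrac12\big).
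\]
Thus $r=(a+b)d$ and $s=(a-b)d$, and $\tau_c$ decreases from $+\infty$ to $0$. With $u=\sqrt v$ and $E=\frac{2u+1}{2u-1}e^{-2ut}$, define
\begin{equation}\label{Curve}
X(t,v):=\frac{(1+E)\big[(u-a)(u-b)E+(u+a)(u+b)\big]}{4u^2E},\qquad
\xi(t,v):=\frac{4u^2E}{(1+E)\big[(u-b)E-(u+b)\big]}.
\end{equation}

Suppose that $\theta(1+\lambda)<1$, that is, $a>b$. We shall see that on the interval $\{v:\tau_b(v)>t\}$ the function $X(t,\cdot)$ has a single critical point $v^\circ$, and that its minimum $x_t:=X(t,v^\circ)$ is the top of the support of $\mu_t$. For $x_t<x<1$, let $v_-(x)<v_+(x)$ be the two solutions of $X(t,v)=x$ in that interval, and let $\xi_\pm(x):=\xi(t,v_\pm(x))$. Set
\[
\cI(x):=\int_{x_t}^x(\xi_+-\xi_-)(y)\,\dd y,\qquad N(x):=x\,\cI'(x),\qquad \gamma:=\Big(\frac{2(\partial_v\xi)^2}{\partial_v^2X}\Big)^{1/3}(t,v^\circ).
\]
The map $N$ is an increasing bijection from $(x_t,1)$ onto $(0,\infty)$. For $\nu>0$ and $x=N^{-1}(\nu)$, let
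\[
\Phi(\nu):=\nu\log\frac{x}{x_t}-\cI(x),\qquad
A(\nu):=\Big(\frac{\nu}{\gamma x_t}\Big)^{3/2}\frac{1}{v_+(x)-v_-(x)}\sqrt{\frac{2x\,|v_+'(x)v_-'(x)|}{N'(x)}} .
\]

\begin{teo}\label{Main}
Fix $t>0$ and $(\lambda,\theta)$ as above. In the following statements, $o(1)$ tends to zero as $d\to\infty$ uniformly over all integers $n\geq1$.
\begin{enumerate}
\item If $\theta(1+\lambda)<1$, then
\[
\frac{M_n(t)}{m}=(1+o(1))\,\fm_n(t)\,A(n/d)\,e^{d\,\Phi(n/d)} .
\]
\item If $\theta(1+\lambda)=1$, define $\ell>0$ by $\tau_a(a^2+\ell)=t$. Then, $I_0$ and $I_1$ being the modified Bessel functions,
\[
\frac{M_n(t)}{m}=(1+o(1))\,\fm_n(t)\sqrt{\frac{\pi z}2}\,e^{-z}\big(I_0(z)+I_1(z)\big),\qquad z=\frac{2\ell d^2}n .
\]
\item If $\theta(1+\lambda)>1$, then $M_n(t)/m=(1+o(1))\fm_n(t)$. Moreover
\[
M_n(t)-|s|=(1+o(1))\,\big(m\,\fm_n(t)-|s|\big)A(n/d)\,e^{d\,\Phi(n/d)},
\]
where $A$ and $\Phi$ are computed with $a$ and $b$ exchanged.
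\end{enumerate}
\end{teo}

The theorem gives the exact range in which \eqref{Old} remains a valid approximation.

\begin{cor}\label{Range}
Let $n=n(d)$. In case (1), $M_n(t)\sim m\,\fm_n(t)$ if and only if $n=o(d^{2/3})$, and
\[
\frac{M_n(t)}{m\,\fm_n(t)}\sim\exp\Big(\frac{n^3}{12\gamma^3x_t^3d^2}\Big)\qquad\text{when } n=o(d^{4/5}).
\]
In case (2), $M_n(t)\sim m\,\fm_n(t)$ if and only if $n=o(d^2)$.
\end{cor}

Its proof also describes the largest eigenvalue $x_{\max}$ of $J_{t/d}$.

\begin{cor}\label{Top}
In case (1), $\gamma d^{2/3}(x_{\max}-x_t)$ converges in law to the GUE Tracy--Widom distribution, and $d^{-1}\log\mathbb{P}(x_{\max}>x)\to-\cI(x)$ for every $x\in(x_t,1)$.
\end{cor}

The form of $\cI$, an area between two branches of a Cauchy transform, is familiar from other models (see e.g.\ \cite{Mai}). To reach it we leave the alternating sums aside. We use instead the fact that the time derivative of the correlation kernel has rank one. Both of its factors are contour integrals of functions with only real zeros, and this property supplies global descent contours.

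Section 2 contains these representations. Section 3 treats case (2) by a positivity argument. Section 4 collects the properties of the curves \eqref{Curve}, and Section 5 proves cases (1) and (3). The corollaries are derived in Section 6. In estimates, $c$ and $C$ denote positive constants independent of $d$ and $n$. To prove uniformity, we take an arbitrary sequence $n=n(d)$ and pass to subsequences freely.

\section{Representations of the correlation kernel}
Assume that $s\ge0$. Set $w(x)=x^r(1-x)^s$ and
\[
u_k:=a+\frac{k+1/2}d,\qquad v_k:=u_k^2,\qquad \omega_i(v):=\prod_{0\le j<i}(v-v_j),\qquad
R(v,x):=\sum_{i\ge0}\frac{d^{2i}\omega_i(v)}{i!\,(s+1)_i}(x-1)^i .
\]
This Gauss hypergeometric function solves $\cH_aR=vR$, where
\[
d^2\cH_c:=x(x-1)\partial_x^2+\big[d(2cx-c-b)+2x-1\big]\partial_x+(cd+\tfrac12)^2 .
\]
The functions $R_k:=R(v_k,\cdot)$ are the Jacobi polynomials for the weight $w$, normalized by $R_k(1)=1$. Their squared norms $h_k$ are given by
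\begin{equation}\label{Norm}
\frac1{h_k}=\frac{2du}{s!^2}\,\frac{\Gamma(d(u+a)+\frac12)\,\Gamma(d(u-b)+\frac12)}{\Gamma(d(u-a)+\frac12)\,\Gamma(d(u+b)+\frac12)},\qquad u=u_k .
\end{equation}
Let $\psi_k:=R_k\sqrt{w/h_k}$. We write $\mathsf J$ for the tridiagonal matrix of multiplication by $x$ in this orthonormal basis, and $\mathsf J_k$ for its upper-left $k\times k$ corner. The eigenvalues of $\mathsf J_k$ are the zeros of $R_k$.

A tilde indicates that $(r,s)$ is replaced by $(p,q)$, that is, $a$ by $1/2$. Then $\tilde v_j=v_{m+j}$. The corresponding heat kernel issued from $1$ is the entire function
\[
k_t(x):=\sum_{j\ge0}e^{-dtv_{m+j}}\tilde R_j(x)/\tilde h_j .
\]
Finally, $L_0,\dots,L_{m-1}$ are the Lagrange polynomials with nodes $v_0,\dots,v_{m-1}$.

\begin{pro}
The eigenvalues of $J_{t/d}$ form a determinantal process with kernel
\begin{equation}\label{Ker}
K_t(x,x')=\sum_{j<m}\sum_{k\ge0}L_j(v_k)\,e^{-dt(v_k-v_j)}R_j(x)R_k(x')\frac{w(x')}{h_k}.
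\end{equation}
Moreover $\partial_tK_t(x,x')=-d\,P_t(x)Q_t(x')$, where
\begin{equation}\label{PQ}
P_t(x):=\frac1{2\pi i}\oint\frac{e^{dtv}R(v,x)}{\omega_m(v)}\dd v,\qquad
Q_t(x):=\frac{(s+1)_m}{d^{2m}}(-\partial_x)^m\big[x^p(1-x)^qk_t(x)\big],
\end{equation}
and the contour surrounds $v_0,\dots,v_{m-1}$.
\end{pro}

\begin{proof}
The eigenvalue process of $J$ is the Vandermonde transform of $m$ independent diffusions with generator $d^2(v_0-\cH_a)$, so its transition density is a Karlin--McGregor determinant (\cite{Dem0}, \cite{DD}). Let the starting point tend to $(1,\dots,1)$, and note that $R_k^{(i)}(1)=d^{2i}\omega_i(v_k)/(s+1)_i$. We obtain a density proportional to $\det[R_j(x_i)]\det[\phi_j(x_i)]$, where the $\phi_j$ form any basis of the space
\[
\Big\{\sum_kf(v_k)e^{-dtv_k}R_kw/h_k\ :\ \deg f<m\Big\}.
\]
The choice $f=e^{dtv_j}L_j$ makes $(\phi_j)$ biorthogonal to $(R_j)_{j<m}$, and \eqref{Ker} follows (\cite{Bor}).

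Since $L_j(v)(v-v_j)=\omega_m(v)/\omega_m'(v_j)$, the time derivative factorizes as stated with $Q_t=\sum_k\omega_m(v_k)e^{-dtv_k}R_kw/h_k$. Next, $\partial_x\cH_c=\cH_{c+1/d}\partial_x$. Hence for every polynomial $F$,
\[
\frac{d^{2m}}{(s+1)_m}\int_0^1FQ_t=\big(\partial_x^me^{-dt\cH_a}F\big)(1)=\big(e^{-dt\cH_{1/2}}F^{(m)}\big)(1)=\int_0^1F^{(m)}\,\tilde w\,k_t .
\]
We integrate by parts $m$ times. There are no boundary terms because $p,q\ge m$.
\end{proof}

We write $\rho_t(x):=K_t(x,x)$. This is a nonnegative density of mass $m$, and $M_n(t)=\int_0^1x^n\rho_t(x)\dd x$. Up to normalization, $P_t$ is an averaged characteristic polynomial of the kind studied in \cite{DGH}.

\section{The case $\theta(1+\lambda)=1$}
Here $s=0$ and $1/h_k=2du_k$. Define $\kappa>\alpha$ by $(a+\kappa)^2=a^2+\ell$, and let $k_0:=\lfloor\kappa d\rfloor$. We show that near $x=1$ the ensemble behaves like a Jacobi unitary ensemble with $k_0$ particles.

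For $y\geq0$, put $\Psi(v_k):=e^{dtv_k}R_k(1+y)$ and $\pi_k(y):=\sum_{j<m}L_j(v_k)\Psi(v_j)/\Psi(v_k)$. Then \eqref{Ker} gives
\begin{equation}\label{Two}
\frac{\rho_t}{w}(1+y)=\sum_k\pi_k(y)\frac{R_k(1+y)^2}{h_k},\qquad
\int_0^1\frac{\rho_t(x)\dd x}{1+y-x}=\sum_k\pi_k(y)\int_0^1\frac{\psi_k(x)^2\dd x}{1+y-x}.
\end{equation}
In the second identity $y>0$. To prove it, note that for $j\le k$ orthogonality allows one to replace $R_j(x)$ by $R_j(1+y)$ in $\int R_jR_kw/(1+y-x)$.

\begin{lem}\label{Fermi}
The entire function $y\mapsto(\rho_t/w)(1+y)$ has nonnegative Taylor coefficients, and $0\le\pi_k\le1$. For each $\delta>0$ there are $c,y_0>0$ such that, for large $d$,
\[
|\pi_k(y)-\mathbf 1_{\{k<k_0\}}|\le e^{-cdv_k}\qquad\text{if }|k-k_0|\ge\delta d\text{ and }0\le y\le y_0 .
\]
\end{lem}

\begin{proof}
Newton's interpolation formula reads $\Psi(v_k)=\sum_{i\le k}c_i\omega_i(v_k)$, and $\pi_k\Psi(v_k)$ is the part of this sum with $i<m$. In terms of divided differences,
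\[
c_i=\sum_{j\le i}\frac{(d^2y)^j}{j!^2}\,\big(e^{dt\,\cdot}\big)[v_j,\dots,v_i].
\]
This is a polynomial in $y$ with positive coefficients, and so is $R_k(1+y)$. The first two assertions follow.

If $k<m$, then $\pi_k=1$. For $k\geq m$, let $G_k:=\omega_m(v_k)e^{-dtv_k}$. The ratio $\omega_i(v_k)/\omega_i(v_{k_0})$, $i\le\min(k,k_0)$, increases with $i$ if $k>k_0$ and decreases if $k<k_0$. Comparing it with its value at $i=m$, we get
\[
|\pi_k-\mathbf 1_{\{k<k_0\}}|\le\frac{G_k}{G_{k_0}}\,\frac{R_{k_0}(1+y)}{R_k(1+y)}.
\]
The function $d^{-1}\log\omega_m(v)-tv$ is concave for $v>v_{m-1}$. Its derivative tends to $\tau_a(v)-t$, which changes sign at $a^2+\ell=\lim v_{k_0}$. So $G_k/G_{k_0}\le e^{-2cdv_k}$ when $|k-k_0|\ge\delta d$. It remains to use $1\le R_k(1+y)\le e^{2du_k\sqrt y}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Main}, case (2)]
The Bessel factor tends to $1$ as $z\to\infty$, so bounded orders are covered by \eqref{Old}.

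Let $y\to0$ with $d^2y\to\infty$, and let $k\asymp d$. By Schur's complement formula, the $k\times k$ corner of $(1+y-\mathsf J)^{-1}$ differs from $(1+y-\mathsf J_k)^{-1}$ by a matrix of rank one. Both have norm at most $1/y$. Taking traces,
\[
\sum_{j<k}\int_0^1\frac{\psi_j(x)^2\dd x}{1+y-x}=\phi+O(1/y),\qquad \phi:=\frac{R_k'}{R_k}(1+y).
\]
The differential equation gives $y(1+y)(\phi'+\phi^2)+(1+(r+2)y)\phi=k(k+r+1)$. Also $|\phi'|\le\phi/y$, since the zeros of $R_k$ lie in $(0,1)$. Hence $\phi\sim\sqrt{k(k+r)/y}$. We apply this with $k$ close to $k_0\pm\delta d$ and let $\delta\to0$. Then \eqref{Two} and Lemma \ref{Fermi} yield
\[
\int_0^1\frac{\rho_t(x)\dd x}{1+y-x}\sim d\sqrt{\ell/y}.
\]

Suppose that $n\to\infty$ and $n=o(d^2)$. Let $\sigma_d$ be the image of $\sqrt{n/(\ell d^2)}\,\rho_t(x)\dd x$ under $x\mapsto n(1-x)$. We have just shown that $\int\sigma_d(\dd x)/(y+x)\to y^{-1/2}$ for each $y>0$. So $\sigma_d(\dd x)/(1+x)$ converges weakly to $\dd x/(\pi\sqrt x(1+x))$. As $(1+x)(1-x/n)_+^n\to(1+x)e^{-x}$ uniformly,
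\begin{equation}\label{Meso}
M_n(t)\sim d\sqrt{\ell/(\pi n)}=\sqrt{z/(2\pi)}.
\end{equation}
Letting $d$ grow sufficiently fast with $n$, we infer from \eqref{Old} that $\alpha\,\fm_n(t)\sim\sqrt{\ell/(\pi n)}$ as $n\to\infty$. This settles the range $n=o(d^2)$.

Suppose finally that $n\ge cd^2$. For fixed $y\ge0$ we have $R_k(1+y/d^2)=I_0(2\sqrt{(v_k-a^2)y})+o(1)$, uniformly for $k=O(d)$. By \eqref{Two} and Lemma \ref{Fermi},
\[
d^{-2}\frac{\rho_t}w\Big(1+\frac y{d^2}\Big)\longrightarrow\int_0^\ell I_0(2\sqrt{ly})^2\,\dd l .
\]
Since the Taylor coefficients are nonnegative, this convergence is locally uniform in $y\in\mathbb C$.

The interval $[0,1-L/d^2]$ contributes at most $e^{-Ln/(2d^2)}M_{\lfloor n/2\rfloor}(t)$ to $M_n(t)$. The number $\Lambda:=M_{\lfloor n/2\rfloor}(t)$ is bounded. Otherwise, along a subsequence, monotonicity in the order and \eqref{Meso} would give $\Lambda\le M_{\lceil d^2/\Lambda\rceil}(t)=O(\sqrt\Lambda)$. So for large $L$ that contribution is a small multiple of $d^2/n$. Using Weber's second exponential integral, we conclude that
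\[
M_n(t)\sim\int_0^\ell\int_0^\infty e^{-ny/d^2}I_0(2i\sqrt{ly})^2\,\dd y\,\dd l=\frac12\int_0^ze^{-y}I_0(y)\dd y=\frac z2e^{-z}\big(I_0(z)+I_1(z)\big).
\]
Division by $m\,\fm_n(t)\sim\sqrt{z/(2\pi)}$ ends the proof.
\end{proof}

\section{On the characteristic curves}
From now on $a>b$, unless stated otherwise. Since $a+b\geq0$, we have $a>0$. A dot denotes the $t$-derivative at fixed $v$. Let
\[
\chi:=\frac1\xi=\frac{(u-b)E-2b-(u+b)/E}{4u^2},\qquad X_c:=\frac{1-\dot\chi}2-c\chi,\qquad H_c(x,\xi):=(x\xi+c)\big((x-1)\xi+c\big)-b\xi .
\]
As $\dot E=-2uE$, the function $X_c$ is given by the first formula of \eqref{Curve} with $c$ in place of $a$. Thus $X=X_a$, and we put $\eta:=X_{1/2}=X-\alpha\chi$. Direct computation gives $\dot\chi<0$ and
\begin{equation}\label{Id}
\dot\chi^2=4v\chi^2+4b\chi+1,\qquad \chi(0,v)=\frac{1-\theta}{v-1/4},\qquad \eta(0,v)=1,\qquad 1-X_c=\frac{u+c-(u-c)E}{1+E}\,\chi .
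\end{equation}
The first identity and its derivative $\ddot\chi=4v\chi+2b$ yield
\begin{equation}\label{Ham}
H_c(X_c,\xi)=v,\qquad \dot X_c=-\partial_\xi H_c(X_c,\xi),\qquad \dot\xi=\partial_xH_c(X_c,\xi).
\end{equation}

We work on $\Sigma:=\{(t,v):v>1/4,\ 0<t<\tau_b(v)\}$. There $\xi>0$, $X>0$ and $0<\eta<1$, while $X<1$ if and only if $t>\tau_a(v)$. Differentiating $H_a(X,\xi)=v$ in $v$, we find
\begin{equation}\label{Sympl}
\dot\xi\,\partial_vX-\dot X\,\partial_v\xi=1 .
\end{equation}
Hence there is an analytic function $S$ on $\Sigma$ with $\dd S=\xi\,\dd X+v\,\dd t$. The discriminant of the quadratic equation $H_a(x,\cdot)=v$ is
\[
D(x,v):=(2ax-a-b)^2+4x(x-1)(v-a^2),
\]
so that $\dot X^2=D(X,v)$.

\begin{lem}\label{Fold}
On $\Sigma$ we have $\partial_v\xi>0$ and $\partial_v\eta>0$. For each $t>0$, the function $X(t,\cdot)$ has a single critical point $v^\circ$ there. It is a nondegenerate minimum, and $x_t\in(0,1)$. If $v\le v^\circ$, then $\dot X(\cdot,v)<0$ on $[0,t]$.
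\end{lem}

\begin{proof}
By \eqref{Id}, $t=\int_\chi^{\chi(0,v)}(4vz^2+4bz+1)^{-1/2}\dd z$. Both the integrand and the upper limit decrease in $v$, so $\partial_v\chi<0$. By \eqref{Ham}, the ratio $f=\partial_v\eta/\partial_v\xi$ satisfies
\[
\dot f=2\eta(1-\eta)-\big(2\partial_x\partial_\xi H_{1/2}+f\,\partial_x^2H_{1/2}\big)f .
\]
It vanishes at $t=0$, and is therefore positive for $t>0$.

If $\partial_vX\le0$, then $\dot X<0$ by \eqref{Sympl}. Since $X$ is convex in $t$, the inequality $\dot X<0$ at time $t$ persists on $[0,t]$. In that case
\[
t=\tau(v,X),\qquad \tau(v,x):=\int_x^{X(0,v)}\frac{\dd z}{\sqrt{D(z,v)}},\qquad \partial_vX=\sqrt D\,\partial_v\tau .
\]
For $x\ge1$ we have $\partial_v\tau<0$, because $X(0,v)=1+\alpha\chi(0,v)$ decreases and $D$ increases in $v$. For $x\le1$,
\begin{equation}\label{Time}
\tau(v,x)=\tau_a(v)+\int_x^1\frac{\dd z}{\sqrt{D(z,v)}},\qquad\text{whence}\qquad\partial_v^2\tau>0 .
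\end{equation}
So every critical point is a nondegenerate minimum, and there is at most one. There is one, since $X$ tends to $+\infty$ as $v\downarrow1/4$ and to $1$ from below at the other endpoint.
\end{proof}

We record the behavior of the two branches, now viewed as functions of $(t,x)$. Primes denote $x$-derivatives. Set $S_\pm:=S(t,v_\pm)$, so that $S_\pm'=\xi_\pm$, $\partial_tS_\pm=v_\pm$ and $\cI=S_+-S_-$.

\emph{Near $x=1$.} For $c\in\{a,b\}$ we have $X(\tau_c(v),v)=1$ and $|\dot X|=a-b$ there. So $v_\pm$ extend analytically across $x=1$, with $v_\pm'\neq0$. By \eqref{Id}, the function $\cI'(x)-(a-b)/(1-x)$ is analytic at $1$. Together with $\xi_-'<0<\xi_+'$, this shows that $\cI$ is convex and that $N$ is a bijection onto $(0,\infty)$ with $N'>0$.

\emph{Near $x=x_t$.} The branches $v_\pm$ are the values of one analytic function at $(t,\pm\sqrt{x-x_t})$, and $\xi_\pm=\xi(t,v^\circ)\pm\gamma^{3/2}\sqrt{x-x_t}+O(x-x_t)$. Separating even and odd parts, we get
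\begin{equation}\label{Zeta}
S_\pm=S_0\pm\tfrac23\zeta^{3/2},
\end{equation}
where $S_0$ and $\zeta$ are analytic in $(t,x)$ near the curve $x=x_t$. On that curve $\zeta=0$, $\partial_x\zeta=\gamma$ and $\partial_t\zeta=-\gamma\dot X(t,v^\circ)>0$. In particular $x_t$ decreases with $t$. Differentiating \eqref{Zeta} shows that, as $x\downarrow x_t$,
\begin{equation}\label{Match}
|v_\pm'|\sim\frac{\partial_x\zeta\,\partial_t\zeta}{2\sqrt\zeta},\qquad g(x):=\frac{|v_+'v_-'|^{1/2}}{2\pi(v_+-v_-)}\sim\frac1{8\pi(x-x_t)} .
\end{equation}
Moreover $N$ is an odd analytic function of $\sqrt{x-x_t}$ with leading coefficient $2x_t\gamma^{3/2}$, and $\Phi'(\nu)=\log(N^{-1}(\nu)/x_t)$. Therefore
\begin{equation}\label{Small}
A(\nu)\to1,\qquad\Phi(\nu)=\frac{\nu^3}{12\gamma^3x_t^3}+O(\nu^5)\qquad(\nu\to0).
\end{equation}

The next lemma uses characteristic curves, as was done in \cite{DH2} for $\lambda=1$.

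\begin{lem}\label{Free}
The support of $\mu_t$ has maximum $x_t$. Near this point, $\alpha\mu_t$ has a density equivalent to $\pi^{-1}\gamma^{3/2}\sqrt{x_t-x}$. Consequently, as $n\to\infty$,
\[
m\,\fm_n(t)\sim\frac{x_t^n}{2\sqrt\pi\,T^{3/2}},\qquad T:=\frac n{\gamma x_td^{2/3}} .
\]
\end{lem}

\begin{proof}
Let $G(t,x)=\alpha\int\mu_t(\dd y)/(x-y)$. For $x>1$ it satisfies $\partial_tG=\partial_x[H_a(x,G)]$, with $G(0,x)=\alpha/(x-1)$ (\cite{Dem}, Proposition 7.1, and \cite{DHH}, Section 3). By \eqref{Id} and \eqref{Ham}, the characteristics of this problem are the curves $(X,\xi)$. Thus $G(t,X(t,v))=\xi(t,v)$ when $t<\tau_a(v)$, which means that $G=\xi_-$ for $x>1$. The branch $\xi_-$ is analytic on all of $(x_t,\infty)$, whereas the Cauchy transform of a positive measure is singular at the top of its support. So the support lies in $[0,x_t]$. Stieltjes inversion applied to the expansion of $\xi_-$ in powers of $\sqrt{x-x_t}$ gives the density, and Laplace's method gives the moments.
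\end{proof}

\section{The general case: proof of Theorem \ref{Main}}
Case (1) is proved in four steps, and case (3) is deduced from it at the end.
\begin{enumerate}
\item Find the asymptotics of the functions $R$ and $k_t$ in \eqref{PQ}.
\item Apply the saddle point method to $P_t$ and $Q_t$.
\item Integrate in time to obtain $\rho_t$, from the edge up to $x=1$.
\item Integrate against $x^n$.
\end{enumerate}

\subsection{First step}
For smooth functions $U$ and $B>0$, expanding the derivatives gives
\begin{equation}\label{WKB}
\frac{\cH_c(Be^{dU})}{Be^{dU}}=H_c(x,U')+\frac{\big(\partial_\xi H_c(x,U')B^2\big)'}{2dB^2}+O(d^{-2}).
\end{equation}
We also use the following form of the two-constants theorem. If functions are holomorphic and uniformly bounded on a fixed complex neighborhood of a real segment, and are $O(\delta)$ on that segment, then they are $O(\delta^{3/4})$ on a smaller fixed neighborhood of it.

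\begin{lem}\label{LemR}
Let $v^*>a^2$ and $x^*\in(0,1]$ be such that $D(\cdot,v^*)>0$ on $[x^*,1]$. There is $\epsilon>0$ such that, uniformly for $x\in[x^*-\epsilon,1]$ and complex $v$ with $|v-v^*|\le\epsilon$,
\[
R(v,x)\sim\frac{\sqrt{a-b}}{D(x,v)^{1/4}}\exp\Big(d\int_1^x\sigma(z,v)\dd z\Big),\qquad\sigma(x,v):=\frac{2ax-a-b-\sqrt{D(x,v)}}{2x(1-x)} .
\]
For such $x<1$ and large $d$, we have $R(v,x)=\prod_{i\ge0}\frac{z_i-v}{z_i-v_0}$ with real $z_i\ge\max(v_i,v^*+\epsilon)$.
\end{lem}

\begin{proof}
The function $\sigma$ is analytic at $x=1$, and it solves $H_a(x,\sigma)=v$ with $\partial_\xi H_a(x,\sigma)=\sqrt D$. Let $v$ be real and close to $v^*$. Write $R$ as the stated approximation times $e^W$, so that $W(1)=0$. By \eqref{WKB},
\[
x(1-x)(W''+W'^2)=\big(d\sqrt D+O(1)\big)W'+O(1).
\]
For $C$ large enough, $|W'(1)|<C/d$, and $W''$ has the sign of $W'$ at any $x<1$ where $|W'|=C/d$. So $|W'|$ cannot reach $C/d$ as $x$ decreases from $1$. Thus $R>0$ and $W=O(1/d)$.

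The function $R(\cdot,x)$ is entire of order at most $1/2$. Its zeros $z_i$ are the eigenvalues of $\cH_a$ in $L^2((x,1),w)$ with a Dirichlet condition at $x$. This gives the product formula, and $z_i\ge v_i$ by the min-max principle. The positivity just proved and Sturm's comparison theorem give $z_0\geq v^*+c$. Since $\log R(\cdot,x)$ is concave and $O(d)$ on a real neighborhood of $v^*$, we get $\sum_i(z_i-v^*)^{-1}=O(d)$. Hence $W/d$ is bounded on a complex disc around $v^*$. By the two-constants theorem, $W=O(d^{-1/2})$ on a smaller disc.
\end{proof}

We turn to the heat kernel. On the curve $t=\tau_b(v)$ we have $\eta=1$ and $\dot\eta=1-\theta$, so that $\partial_v\eta=(1-\theta)|\tau_b'(v)|$. By Lemma \ref{Fold}, $(t,v)\mapsto(t,\eta)$ is thus a diffeomorphism from $\{0<t\le\tau_b(v)\}$ onto a relatively open subset $\Omega$ of $(0,\infty)\times(0,1]$. In the coordinates $(t,\eta)$, define
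\[
V:=-S+\alpha\log\chi-\theta\log\eta-(1-\theta)\log(1-\eta).
\]
Then $\partial_tV=-v$, and
\[
\partial_\eta V=-\xi+\frac{\eta-\theta}{\eta(1-\eta)}=\frac{(v-1/4)\chi}{\eta(1-\eta)}
\]
is the second root of $H_{1/2}(\eta,\cdot)=v$. By \eqref{Id}, $V$ extends analytically across $\eta=1$.

\begin{lem}\label{Heat}
The function $k_t$ is a locally uniform limit of polynomials whose zeros lie in $(-\infty,0]$. There are constants $C_d>0$, independent of $(t,\eta)$, such that
\[
k_t(\eta)\sim C_d\,(\partial_\eta v)^{1/2}e^{dV(t,\eta)} .
\]
This holds uniformly in a fixed neighborhood of each point of $\Omega$, with $t$ real and $\eta$ complex.
\end{lem}

\begin{proof}
\emph{Zeros.} Let $F$ be a polynomial of degree $i$ with all its zeros in $(-\infty,0]$, and let $j>i$. We have
\[
\Big(x(1-x)\,\tilde w\,\tilde R_j^2\,(F/\tilde R_j)'\Big)'=d^2\,\tilde w\,\tilde R_j\,(\tilde v_j-\cH_{1/2})F .
\]
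Count zeros in $(-\infty,0]$ with multiplicity. As $F/\tilde R_j$ vanishes at $-\infty$, Rolle's theorem gives at least $i$ zeros of $(F/\tilde R_j)'$. The expression in the large parentheses then has at least $i+p+1$ zeros, and its derivative at least $i+p$. So all $i$ zeros of $(1-\cH_{1/2}/\tilde v_j)F$ lie in $(-\infty,0]$. Iterating $\lfloor dt\tilde v_j\rfloor$ times and letting $j\to\infty$, we find that $e^{-dt\cH_{1/2}}F$ has the same property. We apply this to
\[
F=\frac{x^i}{\int_0^1y^i\tilde w(y)\dd y}=\sum_{j\le i}\frac{i!}{(i-j)!\,(i+d+2)_j}\,\frac{\tilde R_j}{\tilde h_j}.
\]
The coefficients of $\tilde R_j/\tilde h_j$ lie in $[0,1]$ and tend to $1$ as $i\to\infty$. Hence $e^{-dt\cH_{1/2}}F\to k_t$.

\emph{Boundary values.} By \eqref{Norm} and Stirling's formula, the term of $k_t(1)$ with $\tilde v_j=v=u^2$ equals $u\,e^{d(f(v)-tv)}(1+O(1/d))$, up to a factor depending only on $d$. Here $f'=\tau_b$, so $f$ is strictly concave. The error is uniform for $v$ away from $1/4$, and it remains a bounded factor near $1/4$. Laplace's method at the point where $\tau_b(v)=t$ gives the stated formula at $\eta=1$, with relative error $O(1/d)$. Since $\tilde R_j'(1)=d^2(\tilde v_j-\tilde v_0)/(q+1)$, it also gives $k_t'(1)/k_t(1)=O(d)$. In view of the location of the zeros, $k_t'/k_t=O(d)$ on compact subsets of $\{\operatorname{Re}\eta>0\}$.

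\emph{Propagation.} Write $k_t=C_d(\partial_\eta v)^{1/2}e^{d(V+W)}$, and let primes denote $\eta$-derivatives. We know that $W(t,1)=O(d^{-2})$, and that $W$ is bounded on complex neighborhoods of compact subsets of $\Omega$. We have $\partial_tV+H_{1/2}(\eta,V')=0$ and $\partial_\xi H_{1/2}(\eta,V')=\dot\eta$. Differentiating $\partial_tv+\dot\eta v'=0$ gives $\partial_tv'+(\dot\eta v')'=0$. By \eqref{WKB}, the equation $\partial_tk_t=-d\,\cH_{1/2}k_t$ therefore becomes
\begin{equation}\label{Transport}
\partial_tW+\beta_dW'=\frac{\eta(1-\eta)}dW''+O(d^{-2}),\qquad\beta_d=\dot\eta-\eta(1-\eta)W'+O(1/d).
\end{equation}

By Cauchy's estimates and \eqref{Transport}, the functions $W$ form a normal family. For any limit $W_\infty$, the function $U=V+W_\infty$ is a smooth solution of $\partial_tU+H_{1/2}(\eta,U')=0$ which equals $V$ on $\{\eta=1\}$. On that line the equation is linear in $U'$, so $U'=V'$ there as well. The backward characteristics of $U$ and $V$ issued from it thus coincide. They are the curves $v=\mathrm{const}$, which cover $\Omega$. Hence $W_\infty=0$, and $\beta_d\to\dot\eta$ locally uniformly.

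It follows that the integral curves of $\beta_d$ issued from a compact subset of $\Omega$ reach $\{\eta=1\}$ in bounded time, within a larger compact subset. Integrating \eqref{Transport} along them gives $W=O(1/d)$. The two-constants theorem then gives $W''=O(d^{-3/4})$, and a second integration gives $W=O(d^{-7/4})$. A last use of that theorem yields $W=O(d^{-21/16})=o(1/d)$ on complex neighborhoods.
\end{proof}

\subsection{Second step}
We recall the local form of the saddle point method. Let $F(z)$ be analytic in $z$ and in a parameter, and real for real arguments. Let $B_d\to B$ uniformly, with $B_d$ holomorphic in $z$. At a base value of the parameter, let $z^*$ be a real critical point of $F$ with $B(z^*)>0$. Consider $(2\pi i)^{-1}\int B_de^{dF}\dd z$ along a short upward arc whose endpoints lie in two complex conjugate valleys of $z^*$.

If $F''(z^*)>0$, the integral is equivalent to the value of $Be^{dF}/\sqrt{2\pi dF''}$ at the critical point, uniformly for nearby parameters. If $F''(z^*)=0>F'''(z^*)$, write the two nearby critical values as $F_0\pm\frac23\zeta^{3/2}$. By the theorem of Chester, Friedman and Ursell \cite{CFU}, as $d\to\infty$ and the parameter tends to its base value, the integral equals
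\[
B(z^*)\Big(\frac2{d|F'''(z^*)|}\Big)^{1/3}e^{dF_0}\big(\Ai(Z)+o(1)\cE(Z)\big),\qquad Z:=d^{2/3}\zeta,\quad \cE(Z):=\frac{e^{-\frac23\max(Z,0)^{3/2}}}{(1+|Z|)^{1/4}} .
\]

\begin{pro}\label{Factors}
There are constants $C_d',C_d''>0$, independent of $(t,x)$, such that the following holds locally uniformly in $t>0$. For each $\epsilon>0$, uniformly for $x_t+\epsilon\le x<1$,
\begin{equation}\label{Out}
P_t(x)\sim C_d'\,|v_-'|^{1/2}e^{dS_-},\qquad Q_t(x)\sim C_d''\,|v_+'|^{1/2}e^{-dS_+}.
\end{equation}
As $d\to\infty$ and $x-x_t\to0$, both $e^{-dS_0}P_t(x)/C_d'$ and $e^{dS_0}Q_t(x)/C_d''$ are of the form
\begin{equation}\label{Edge}
(2\pi\,\partial_x\zeta\,\partial_t\zeta)^{1/2}d^{1/6}\big(\Ai(Z)+o(1)\cE(Z)\big),\qquad Z=d^{2/3}\zeta(t,x).
\end{equation}
\end{pro}

\begin{proof}
By compactness, it suffices to work near a base point $(t^*,x^*)$ with $x_{t^*}\le x^*\le1$.

\emph{The saddle point for $P_t$.} Let $v^*=v_-(t^*,x^*)$. By Lemma \ref{Fold}, Lemma \ref{LemR} applies. We treat $\log\omega_m$ by the midpoint rule. Near $v^*$, the integrand in \eqref{PQ} is then equivalent to $\sqrt{a-b}\,D^{-1/4}e^{dF}$, where
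\[
F(v)=tv+\int_1^x\sigma(z,v)\dd z-\int_a^{1/2}\log(v-z^2)\dd z .
\]
By \eqref{Time}, $F'=t-\tau(v,x)$ and $F'''<0$. So the critical points solve $X(t,v)=x$, and at such a point $F''=-\partial_vX/\sqrt D$. The critical value has differential $v\,\dd t+\xi\,\dd x$, so it equals $S$ up to an additive constant. At $v_-$ we have $D^{-1/4}(F'')^{-1/2}=|v_-'|^{1/2}$, in agreement with \eqref{Out}.

\emph{The contour for $P_t$.} We adapt a monotonicity argument of Biane \cite{Bia2}. Write $v=\mathsf x+i\mathsf y$ with $\mathsf y>0$, and denote the exact integrand by $e^{dF_d}$. By the product formula of Lemma \ref{LemR} (the product is empty if $x=1$),
\begin{equation}\label{Level}
\frac{\operatorname{Im}F_d(v)}{\mathsf y}=t-\frac1d\sum_{j\ge0}\frac{\arg(z_j-\mathsf x+i\mathsf y)}{\mathsf y}-\frac1d\sum_{j<m}\frac{\arg(\mathsf x-v_j+i\mathsf y)}{\mathsf y}.
\end{equation}
Since $\arg(c+i\mathsf y)/\mathsf y=\int_c^\infty\dd z/(z^2+\mathsf y^2)$, this expression has a positive $\mathsf y$-derivative.

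Fix $\mathsf x_0$ slightly smaller than $v^*$, so that $F'(\mathsf x_0)<0<F''(\mathsf x_0)$. As $F_d'$ is concave on $(v_{m-1},z_0)$, it is negative on $(v_{m-1},\mathsf x_0]$. Hence \eqref{Level} is negative for small $\mathsf y$ whenever $\mathsf x\le\mathsf x_0$. It is positive for $\mathsf y\ge C$, because $z_j\ge j^2/d^2$ bounds the sum of all the arguments by $Cd(1+\sqrt{\mathsf y})$. So $\{\operatorname{Im}F_d=0\}$ is a smooth graph of bounded height over $(-\infty,\mathsf x_0]$. On it $\operatorname{Re}F_d'=\partial_{\mathsf y}\operatorname{Im}F_d>0$, and therefore the real function $F_d$ increases with $\mathsf x$.

We open the contour onto this graph and its conjugate, joined by a short arc. The two tails contribute $\pi^{-1}\int e^{dF_d}\dd\mathsf y$. After an integration by parts, this is $O(e^{dF_d(v^\sharp)})$, where $v^\sharp$ is the point of the graph above $\mathsf x_0$. Now $\operatorname{Im}F/\mathsf y=F'(\mathsf x)-\mathsf y^2F'''(\mathsf x)/6+O(\mathsf y^4)$ near $v^*$. So, for large $d$ and $(t,x)$ near the base point, $v^\sharp$ is close to a fixed point of the steepest descent arc of $F$ from $v^*$. The tails are thus exponentially negligible.

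\emph{The saddle point for $Q_t$.} Up to a positive factor depending only on $d$,
\[
Q_t(x)=\frac1{2\pi i}\oint(\tilde wk_t)(x-z)\frac{\dd z}{z^{m+1}} .
\]
Let first $x^*<1$, and put $z^*=\alpha\chi(t^*,v_+(t^*,x^*))$. By Lemma \ref{Heat}, the integrand near $z^*$ is equivalent to $C_d\,z^{-1}(\partial_v\eta)^{-1/2}e^{dF}$. Here $v$ is determined by $\eta(t,v)=x-z$, and now
\[
F(z)=-S+\alpha\log\chi-\alpha\log z,\qquad F'(z)=\xi-\frac\alpha z=\frac\xi z\,(x-X).
\]
So the critical points again solve $X=x$. There $z=\alpha\chi$, $F=-S-\alpha\log\alpha$ and $F''=\xi\,\partial_vX/(z\,\partial_v\eta)$. At $v_+$ we have $F''>0$ and $z^{-1}(\partial_v\eta\,F'')^{-1/2}=|v_+'/\alpha|^{1/2}$, in agreement with \eqref{Out}. At the edge, $F''=0>F'''$.

\emph{The contour for $Q_t$.} We use the circle $z=z^*e^{i\varphi}$. For real $c$, the function $\log|c-z|$ is concave in $\cos\varphi$. By Lemma \ref{Heat}, so is the logarithm of the modulus of the integrand. For small $\varphi$, the limit $\operatorname{Re}F$ is strictly concave in $\cos\varphi$, thanks to the factor $(1-x+z)^q$. At the base point, its derivative at $\cos\varphi=1$ is $(z^*)^2F''(z^*)\ge0$. So $\operatorname{Re}F$ has a negative $\varphi$-derivative on some interval $(0,\varphi_0]$. For large $d$ and nearby $(t,x)$, the exact modulus is then decreasing at $\varphi_0$, and by concavity on all of $[\varphi_0,\pi]$. The arc $|\varphi|\ge\varphi_0$ is therefore exponentially negligible.

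If $x^*=1$, we substitute $z=(1-x)y$. The integrand becomes $(1-x)^s(1+y)^qy^{-m-1}\eta^pk_t(\eta)$, with $\eta=1-(1-x)(1+y)$. Once the exact factor $(1-x)^s$ is removed, the phase and the amplitude are analytic at $x=1$. There the phase is $(1-\theta)\log(1+y)-\alpha\log y+V(t,1)$, which has a critical point with positive second derivative at $y=\alpha/(a-b)$. The same argument then proves \eqref{Out} uniformly as $x\uparrow1$.

Finally, at the edge, \eqref{Zeta} and \cite{CFU} give \eqref{Edge} up to a factor depending only on $t$. We identify this factor by comparison with \eqref{Out}, letting $d\to\infty$ and then $x\downarrow x_t$. It equals $1$, by \eqref{Match} and $\Ai(Z)\sim e^{-\frac23Z^{3/2}}/(2\sqrt\pi Z^{1/4})$.
\end{proof}

\subsection{Third step}
Fix $t>0$, and extend $\cI$ by $0$ to the left of $x_t$. For $t_1>t$ we have
\begin{equation}\label{Int}
K_t(x,x')=K_{t_1}(x,x')+d\int_t^{t_1}P_{t'}(x)Q_{t'}(x')\,\dd t' .
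\end{equation}
We first show that $K_{t_1}$ can be neglected.

\begin{lem}\label{Late}
There are $t_1>t$ and $c,\epsilon>0$ such that, for large $d$ and $x,x'\in[x_t-\epsilon,1)$,
\[
\sqrt{w(x)/w(x')}\,|K_{t_1}(x,x')|\le e^{-cd-d(\cI(x)+\cI(x'))/2},
\]
where $\cI$ is taken at time $t$.
\end{lem}

\begin{proof}
On $[x_t,1]$ we have $D(\cdot,1/4)\ge D(\cdot,v^\circ)>0$, and $v_m\to1/4$. By Lemma \ref{LemR}, $R_m$ has no zero on some interval $[x_t-2\epsilon,1]$. On that interval, up to factors bounded above and below, $\psi_m^2$ is proportional to
\[
\exp\Big(-d\int^x\frac{\sqrt{D(z,v_m)}}{z(1-z)}\dd z\Big).
\]
The integrand is bounded below, and it is the distance between the two roots of $H_a(z,\cdot)=v_m$. For $z>x_t$ it exceeds $\xi_+-\xi_-$, because $H_a(z,\cdot)$ is concave and $H_a(z,\xi_\pm)=v_\pm>v_m$. As $\int\psi_m^2=1$, we get
\begin{equation}\label{Psi}
\psi_m(x)^2\le e^{-c_0d-d\,\cI(x)},\qquad x_t-\epsilon\le x<1,
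\end{equation}
for some $c_0>0$.

The off-diagonal entries $\mathsf a_k$ of $\mathsf J$ satisfy
\[
\mathsf a_k^2=\frac{k(k+r)(k+s)(k+r+s)}{(2k+r+s)^2((2k+r+s)^2-1)},
\]
so they are bounded below for $k\ge m$. Besides, $(\psi_j(x))_{j<m}$ is $\mathsf a_m\psi_m(x)$ times the last column of $(x-\mathsf J_m)^{-1}$, a matrix of norm at most $1/\epsilon$. Thus $|\psi_j|\le C|\psi_m|$ for $j<m$. The three-term recurrence then gives $|\psi_k|\le C^{k-m+1}|\psi_m|$ for $k\ge m$.

Let $j<m\le k$. Using $u_i\ge a>0$ and \eqref{Norm}, we find
\[
|L_j(v_k)|\le\frac{C^{k-j}\,k!}{(k-m)!\,j!\,(m-1-j)!},\qquad\sqrt{\frac{h_j}{h_k}}\le\big(C(k+d)\big)^{k-j}\frac{j!}{k!},\qquad d(v_k-v_j)\ge2a(k-j)\frac{k+d}d .
\]
If $2at_1\ge1$, then $ye^{-2at_1y}\le e^{-2at_1}$ for $y\ge1$. Put $\Lambda=Cde^{-2at_1}$, with $C$ large and independent of $t_1$. Then \eqref{Ker} yields
\[
\sqrt{\frac{w(x)}{w(x')}}\,\frac{|K_{t_1}(x,x')|}{|\psi_m(x)\psi_m(x')|}\le Cm+\sum_{j<m\le k}\frac{\Lambda^{k-j}}{(k-m)!\,(m-1-j)!}\le Cm+\Lambda e^{2\Lambda}.
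\]
We choose $t_1$ such that $2\Lambda\le c_0d/2$, and apply \eqref{Psi}.
\end{proof}

Let $\cA(Z):=\int_Z^\infty\Ai^2$. It is equivalent to $\sqrt{|Z|}/\pi$ at $-\infty$ and to $e^{-\frac43Z^{3/2}}/(8\pi Z)$ at $+\infty$. In particular $\cA(Z)\asymp\int_Z^\infty\cE^2$ on $\mathbb R$.

\begin{pro}\label{Density}
Let $d\to\infty$, and let $x<1$ depend on $d$ in any way.
\begin{enumerate}
\item[(a)] If $x\to x_t$, then $\rho_t(x)\sim\gamma d^{2/3}\cA(d^{2/3}\zeta(t,x))$.
\item[(b)] If $d^{2/3}(x-x_t)\to+\infty$, then $\rho_t(x)\sim g(x)e^{-d\,\cI(x)}$, with $g$ as in \eqref{Match}.
\end{enumerate}
\end{pro}

\begin{proof}
Put $\Theta_d=2\pi C_d'C_d''$. Suppose that $x\ge x_t+\epsilon$. Then \eqref{Out} applies at all times $t'\in[t,t_1]$, and $\partial_{t'}\cI=v_+-v_-\ge c$. Laplace's method at the endpoint $t'=t$ of \eqref{Int} gives
\[
\rho_t(x)-\rho_{t_1}(x)\sim\Theta_d\,g(x)e^{-d\,\cI(x)}.
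\]
Suppose that $x\to x_t$. By \eqref{Out}, the times $t'\geq t+\delta$ contribute $O(\Theta_de^{-cd})$, whereas $\cA(Z)\ge e^{-o(d)}$. On $[t,t+\delta]$ we use \eqref{Edge} and take $d^{2/3}\zeta(t',x)$ as the variable of integration. Since $\delta$ is arbitrarily small, we get
\[
\rho_t(x)-\rho_{t_1}(x)\sim\Theta_d\,\gamma d^{2/3}\cA(Z).
\]

To find $\Theta_d$, we integrate these two formulas over $[x_t-\epsilon,1]$. By Lemma \ref{Late},
\[
\frac1d\int_{x_t-\epsilon}^1\rho_t=\Theta_d\,\frac{2(\gamma\epsilon)^{3/2}}{3\pi}(1+\delta_{d,\epsilon})+o(1),\qquad\lim_{\epsilon\to0}\limsup_{d\to\infty}|\delta_{d,\epsilon}|=0 .
\]
The left-hand side tends to $\alpha\mu_t([x_t-\epsilon,1])$. By Lemma \ref{Free}, this is equivalent to $2(\gamma\epsilon)^{3/2}/(3\pi)$ as $\epsilon\to0$. Hence $\Theta_d\to1$, and Lemma \ref{Late} shows that $\rho_{t_1}$ is negligible in both formulas. This proves (a), and (b) away from $x_t$. When $x\to x_t$, (b) follows from (a), \eqref{Zeta} and \eqref{Match}.
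\end{proof}

\subsection{Fourth step}
Recall that $T=n/(\gamma x_td^{2/3})$. For bounded $n$, case (1) follows from \eqref{Old} and \eqref{Small}. Two regimes remain.

\emph{Suppose that $n\to\infty$ and that $T$ has a finite limit.} The interval $[0,x_t-\epsilon]$ contributes at most $m(x_t-\epsilon)^n$ to $M_n(t)$, and $[x_t+\epsilon,1]$ contributes $O(e^{-cd})$. Both are $o(x_t^nT^{-3/2})$. In between we use the variable $Z$. There $n\log(x/x_t)=TZ(1+O(\epsilon))$, and Proposition \ref{Density}(a) replaces $\rho_t(x)\dd x$ by $\cA(Z)\dd Z$, with a relative error which is small with $\epsilon$. We apply dominated convergence, in the variable $TZ$ if $T\to0$, and let $\epsilon\to0$. This gives
\begin{equation}\label{Airy}
M_n(t)\sim x_t^n\int_{\mathbb R}e^{TZ}\cA(Z)\dd Z=x_t^n\,\frac{e^{T^3/12}}{2\sqrt\pi\,T^{3/2}};
\end{equation}
see \cite{Oko} for the value of the integral. By Lemma \ref{Free} and \eqref{Small}, this is the stated formula.

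\emph{Suppose that $T\to\infty$.} Fix a large $L$, and put $x'=x_t+Ld^{-2/3}$ and $n_0=\lfloor d^{2/3}\rfloor$. By \eqref{Airy}, the interval $[0,x']$ contributes at most $(x')^{n-n_0}M_{n_0}(t)\le C(x')^n$. This is negligible, since $M_n(t)\ge c_L(x'+d^{-2/3})^n$ by Proposition \ref{Density}(a). By part (b), up to a relative error which vanishes as $L\to\infty$, we are left with
\[
\int_{x'}^1g(y)e^{f(y)}\dd y,\qquad f(y):=n\log y-d\,\cI(y).
\]
The function $f$ is concave. Its maximum is at $x=N^{-1}(n/d)$, and $\varsigma:=|f''(x)|^{-1/2}=\sqrt{x/(dN'(x))}$. The behavior of $\cI$ at $x_t$ and at $1$, found in Section 4, gives
\[
\Delta:=d^{2/3}(x-x_t)\to\infty,\qquad\frac{\min(x-x_t,\,1-x)}{\varsigma}\ge c\,\Delta^{3/4}.
\]
It also shows that $g(y)\sim g(x)$ and $f''(y)\sim f''(x)$ when $y-x=O(\varsigma)$. By concavity, $f(y)-f(x)\le-c|y-x|/\varsigma$ when $|y-x|\geq\varsigma$.

We have $g(y)\asymp1/(y-x_t)$ on $(x_t,1)$. So $g(y)\le Cg(x)$ for $y\ge(x+x_t)/2$, and dominated convergence applies to that part of the integral. The remaining part is $O(e^{f(x)-c(x-x_t)/\varsigma}\log\Delta)$, which is $o(g(x)\varsigma e^{f(x)})$. Hence
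\[
M_n(t)\sim g(x)\sqrt{\frac{2\pi x}{dN'(x)}}\;x^ne^{-d\,\cI(x)} .
\]
Dividing by the equivalent of $m\,\fm_n(t)$ in Lemma \ref{Free}, we obtain $A(n/d)e^{d\,\Phi(n/d)}$. Case (1) is proved.

\smallskip
\emph{Case (3).} Now $m>q$. We have $1-J_t=BB^\star$, where $B$ is the upper-right $m\times q$ corner of $Y_t$. The law of $Y_t$ is invariant under taking the adjoint and under conjugation by permutation matrices. So $1-B^\star B$ is distributed as the Jacobi matrix built from a $q\times(d-m)$ corner. This new model has $a$ and $b$ exchanged, and it falls under case (1). Marking its moments by a hat, we have
\[
M_n(t)=|s|+\widehat M_n(t),\qquad m\,\fm_n(t)=|s|+q\,\widehat\fm_n(t).
\]
This gives the second assertion. The first one follows from \eqref{Old} when $n$ is bounded. When $n\to\infty$, we have $\limsup\widehat M_n(t)/q\le\widehat\fm_j(t)$ for every fixed $j$, and $\widehat\fm_j(t)\to0$ as $j\to\infty$. So both $M_n(t)$ and $m\,\fm_n(t)$ are equivalent to $|s|$. The proof of Theorem \ref{Main} is complete. \qed

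\section{Consequences and further perspectives}
\begin{proof}[Proof of Corollary \ref{Range}]
In case (1), the displayed equivalent follows from \eqref{Small}. The function $\Phi$ is increasing. The function $A$ is continuous and positive, tends to $1$ at $0$, and is of order $\sqrt\nu$ at infinity, so $\inf A>0$. Hence $M_n(t)/(m\,\fm_n(t))$ has a limit in $(1,\infty]$ whenever $n/d^{2/3}$ has a limit in $(0,\infty]$.

In case (2), the integral representations of $I_0$ and $I_1$ show that the Bessel factor equals
\[
\frac1{\sqrt\pi}\int_0^{2z}e^{-y}\sqrt{1-\frac y{2z}}\,\frac{\dd y}{\sqrt y}.
\]
It increases strictly from $0$ to $1$, so it tends to $1$ if and only if $z\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Top}]
The second assertion follows from Proposition \ref{Density}(b) and the bounds $m^{-1}\int_x^1\rho_t\le\mathbb P(x_{\max}>x)\le\int_x^1\rho_t$.

For the first, let $x=x_t+Z/(\gamma d^{2/3})$ and $x'=x_t+Z'/(\gamma d^{2/3})$, with $Z$ and $Z'$ bounded. Multiply \eqref{Int} by $e^{d(S_0(t,x')-S_0(t,x))}$, which does not change the correlation functions. This factor and $w(x)/w(x')$ are $e^{O(d^{1/3})}$, so $K_{t_1}$ and the times $t'\ge t+\delta$ remain negligible. For $t'\le t+\delta$ we use \eqref{Edge}, where the exponential factors combine into $e^{O(d^{1/3}(t'-t))}$. Dominated convergence in the variable $d^{2/3}(t'-t)$ shows that the rescaled kernel converges locally uniformly to the Airy kernel $\int_0^\infty\Ai(Z+y)\Ai(Z'+y)\dd y$. By Proposition \ref{Density}, the expected number of rescaled eigenvalues above $L$ tends to $0$ as $d\to\infty$ and then $L\to\infty$. So the largest one converges in law to the top point of the Airy process.
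\end{proof}

Our results are uniform in $n$, but $t$, $\lambda$ and $\theta$ are fixed, and we give no rate for the term $o(1)$. In particular, the transition $0<s\ll d$ between cases (1) and (2) is not covered. The real and quaternionic processes are not covered either, since the proofs rely on the determinantal structure.

\end{document}
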